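# Time-inconsistent singular control problems: Random jumps and the ranking of threshold equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodnariu, Lindensjö and Rodosthenous found an inventory problem with non-exponential discounting in which no reflecting barrier is an equilibrium, and they constructed an equilibrium whose control rate explodes. We ask whether equilibrium forces this gradual behaviour, and whether it is the best the decision maker can do. We keep their model, a geometric Brownian motion with quadratic holding cost, and allow threshold strategies to use random jumps. The discount function mixes two or three exponentials, and we treat all parameters for which reflection fails. With two rates there is an infinite-dimensional family of equilibria, all with the same cost, and in some of them nothing explodes. With three rates the equilibrium costs form a strictly ordered continuum. The exploding-rate strategy is then the unique worst threshold equilibrium: every other one is strictly cheaper at every state. The unique best one is a randomised $(s,S)$ policy, although the model has no fixed cost.

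## 1 Introduction

We study the inventory problem of [1, Section 5]. A geometric Brownian motion can be pushed downwards at unit cost, holding costs are quadratic, and the discount function is a weighted average of exponentials [8]. The problem is time-inconsistent, so we follow Strotz [16] and treat it as a game between successive selves. The solution concept is the weak equilibrium of [1].

For two widely separated discount rates, [1] shows that Skorokhod reflection cannot be an equilibrium. The equilibrium found there has a waiting region, followed by a *mild action region* on which the control is exerted at a rate that explodes at the upper end. On that region each self is indifferent between all downward moves that stay inside it. She would therefore be just as willing to make a large move with a small probability. This raises our question:

> Does equilibrium dictate the exploding rate? If it does not, how does the exploding rate compare with the alternatives?

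Equilibria of reflection type are studied in [13], and more recently with aggregated discount rates [4], a running minimum [7] and an additional regular control [10]. In time-inconsistent stopping, the failure of smooth fit is analysed in [17]. Randomisation through a state-dependent intensity was developed for stopping in [6] and extended to local time in [2], and we borrow that device. Lotteries also appear in discrete-time models with quasi-geometric discounting [12].

Pareto-ranked equilibria are known in deterministic control [11] and in stopping [9]. The closest ranking result for singular control that we know is in [5]. There, a two-player extraction game has a continuum of rate equilibria whose values are ordered by a threshold. To our knowledge, none of these works compares gradual control with random jumps in a time-inconsistent singular control problem.

Our contributions are the following. In (ii)–(iv) we assume that reflection is not an equilibrium, which is the explicit inequality $b^*<\beta$ of Proposition 5.2.

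(i) We add Poisson jumps and a forced jump at the upper boundary to threshold strategies. We extend the verification theorem of [1] to this class, in the inventory model.

(ii) For two rates we describe all equilibria in the class (Theorem 5.3). They have the same cost. Some combine a bounded rate, a bounded jump intensity and ordinary reflection, so neither the explosion nor the inaccessible boundary is forced.

(iii) For three rates we determine all equilibrium costs in the class (Theorem 5.8). They are indexed by a non-degenerate interval of lower thresholds and are strictly ordered at every state. The exploding-rate strategy is the unique worst equilibrium.

(iv) For three rates the best equilibrium is also unique. It waits below a level $s$, resets the inventory to $s$ with a state-dependent hazard, and resets it for certain at a level $S$. The midpoint $(s+S)/2$ is the mean discount rate. Policies of this form are usually derived from random fixed costs [3]. Here they arise from discounting alone.

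The mechanism is as follows. On the mild action region, equilibrium prescribes the drift of one function $U(X)$ of the state and leaves its martingale part free. With two rates nothing else matters. A third rate brings in a second function $T$, which for the exploding-rate equilibrium turns out to be strictly concave in $U$. The extra dispersion caused by jumps then changes the cost.

We make no claim about four or more rates, or about strategies outside the threshold class of Section 3.

Section 2 gives the model and Section 3 defines strategies and equilibrium. Section 4 contains the verification theorem and Section 5 the two case studies. Three auxiliary proofs are in the Appendix.

## 2 Problem formulation

### 2.1 The mathematical model

The inventory satisfies
$$dX_t=\sigma X_t\,dW_t-dD_t,\qquad X_{0-}=x>0,$$
where $W$ is a Brownian motion and $D$ is adapted, non-decreasing and right-continuous, with $D_{0-}=0$. The holding cost is $f(x)=x^2/2$ and the discount function is $h(t)=\sum_{i=1}^nF_ie^{-q_it}$.

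**Assumption 2.1 (Standing assumption).** We have $n\in\{2,3\}$, $F_i>0$, $\sum_iF_i=1$ and $\sigma^2<q_1<\dots<q_n$.

The case study in [1] has $n=2$ and $F_1=F_2$. Replacing $X_t$ by $(2/\sigma^2)X_{2t/\sigma^2}$ multiplies all discount rates and costs by $2/\sigma^2$. We therefore take $\sigma^2=2$. The uncontrolled generator is then $\mathbf A=x^2\,d^2/dx^2$, and $q_i=\gamma_i(\gamma_i-1)$ with $\gamma_i>2$.

We write $\langle z\rangle=\sum_iF_iz_i$ and set
$$\beta=\langle q\rangle,\qquad j=\Big\langle\frac1{\gamma+1}\Big\rangle,\qquad b^*=\frac{\langle\gamma-1\rangle}{j}.$$

### 2.2 The time-inconsistent cost criterion

The cost of a control at the discount rate $q_i$, and its cost to the current self, are
$$v_i(x)=\mathbb E_x\int_{[0,\infty)}e^{-q_it}\big(f(X_t)\,dt+dD_t\big),\qquad V(x)=\langle v(x)\rangle. \tag{2.1}$$

## 3 Admissible controls & Equilibrium definition

### 3.1 Randomised threshold control strategies

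**Definition 3.1.** A *randomised threshold strategy* $\Sigma=(a,b,u,\nu,\pi)$ consists of the following.

(i) Thresholds $0<a\le b<\infty$.

(ii) A Borel rate $u\ge0$ on $(0,b)$ and a jump kernel $\nu(x,dy)$ carried by $(0,x)$. Their mean rate
$$m(x)=u(x)+\int(x-y)\,\nu(x,dy)$$
is zero on $(0,a)$, positive on $(a,b)$, and bounded on $(0,b')$ for each $b'<b$.

(iii) A probability measure $\pi$, which is either $\delta_b$ (a *confining boundary*) or carried by $(0,b)$ (an *impulse boundary*).

Strategies whose rates and kernels agree Lebesgue-a.e. are identified.

A *controlled process* is a weak solution of the state equation with values in $(0,b]$ for $t\geq 0$ and the following properties.

- If $x\ge b$, then $X_0$ has law $\pi$.
- The continuous part of $dD_t$ is $u(X_t)\,dt+dL_t$.
- Jumps from states below $b$ have compensator $\nu(X_{t-},dy)\,dt$.
- At a confining boundary there are no jumps from $b$, and $L$ is continuous, non-decreasing and grows only when $X=b$.
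- At an impulse boundary $L=0$, and $X_t$ has conditional law $\pi$ whenever $X_{t-}=b$.

The strong threshold strategies of [1] have $a=b$ and $\pi=\delta_b$. The mild threshold strategy of [1, Section 5.2] has $a<b$, $\nu=0$ and $\pi=\delta_b$. We start it at the entrance boundary $b$ instead of passing to a limit.

The following family will supply the equilibria we need.

**Definition 3.2.** Let $0<a<\beta$, $s\in[a,\beta]$ and $b=2\beta-s$. Let $\Gamma$ be positive and Lipschitz on $[a,b]$. The strategy $\Sigma(a,s,\Gamma)$ has $\pi=\delta_s$ and
$$u(x)=\frac{\Gamma(x)}{\beta-x}\,\mathbf 1_{(a,s)}(x),\qquad \nu(x,\cdot)=\frac{2\Gamma(x)}{(x-s)(b-x)}\,\mathbf 1_{(s,b)}(x)\,\delta_s .$$

For $s=\beta$ this is an *exploding-rate strategy*. For $s=a$ it is a *randomised $(s,S)$ policy* with $S=2\beta-s$.

**Lemma 3.3.** The strategy $\Sigma(a,s,\Gamma)$ has a controlled process from every starting point. If $s=\beta$, then $L=0$, and $\beta$ is inaccessible if and only if $\Gamma(\beta)\ge\beta^2$.

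The proof is in the Appendix.

### 3.2 Admissible control strategies

Define
$$K\varphi(x)=u(x)\varphi'(x)+\int\big(\varphi(x)-\varphi(y)\big)\,\nu(x,dy).$$
As in the verification theorem of [1], we work with strategies whose costs solve a boundary value problem.

**Definition 3.4.** A strategy is *admissible* if it has a controlled process from every starting point and the following holds for each $i$. There is a continuous function $v_i$, with $v_i(0+)=0$ and $v_i'$ Lipschitz on $(0,b)$, such that
$$\begin{aligned}(q_i-\mathbf A)v_i&=f+m-Kv_i&&\text{a.e. on }(0,b),\\ v_i(x)&=x+\textstyle\int(v_i(y)-y)\,\pi(dy)&&\text{for }x\ge b,\\ v_i'(b-)&=1&&\text{if }\pi=\delta_b .\end{aligned}\tag{3.1}$$

These functions are the costs (2.1). Indeed, $\mathbb ED_t<\infty$ because $X$ is bounded. Itô's formula holds for functions with Lipschitz derivative [14, Chapter IV], and $X$ spends no time in Lebesgue-null sets. Hence (3.1) makes
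$$e^{-q_it}v_i(X_t)+\int_{[0,t]}e^{-q_iz}\big(f(X_z)\,dz+dD_z\big)$$
a martingale with mean $v_i(x)$. Letting $t\to\infty$ gives (2.1).

On the waiting region, (3.1) gives
$$v_i(x)=\frac{x^2}{2(q_i-2)}+C_ix^{\gamma_i},\qquad 0<x\le a. \tag{3.2}$$

### 3.3 Equilibrium

A *local deviation at $x$* is a control started at $X_0=x$. Near $x$ it is generated by a rate and a jump kernel with bounded mean rate, possibly together with downward reflection at $x$. Let $\tau$ be its exit time from $(x-\varepsilon,x+\varepsilon)$, and put
$$J_\varepsilon=\Big\langle\mathbb E_x\Big[\int_{[0,\tau]}e^{-qt}\big(f(X_t)\,dt+dD_t\big)+e^{-q\tau}v(X_\tau)\Big]\Big\rangle .$$

**Definition 3.5.** An admissible strategy is an *equilibrium* if, for every $x>0$:

(i) $\liminf_{\varepsilon\downarrow0}\,(J_\varepsilon-V(x))/\mathbb E_x\tau\ge0$ for every local deviation at $x$;

(ii) $V(x)\le V(y)+x-y$ for all $0<y<x$.

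This is the definition of [1, Section 3.6], with random jumps added to the available deviations.

## 4 A verification theorem for randomised threshold control strategies

**Theorem 4.1 (Verification).** An admissible strategy is an equilibrium if and only if the following three conditions hold.

(I) $V'\le1$ on $(0,a)$.

(II) $V'=1$ on $[a,\infty)$, and $\pi$ and almost every $\nu(x,\cdot)$ are carried by $[a,b]$.

(III) $f-\langle qv\rangle\ge0$ on $[b,\infty)$.

*Proof.* Put $\mathcal H=\mathbf AV+f-\langle qv\rangle$. Averaging (3.1) gives $\mathcal H=KV-m$ a.e. on $(0,b)$.

*Step 1. An expansion.* Fix a local deviation at $x$. The function $\min\{(y-x-\varepsilon)^2,4\varepsilon^2\}$ is non-increasing for $y\le x+\varepsilon$. Applying Itô's formula to it gives $\mathbb E[\tau-t\mid\mathcal F_t]\le C\varepsilon^2$ on $\{t<\tau\}$. Hence $\mathbb E\tau\le C\varepsilon^2$ and $\mathbb E\tau^2\le C\varepsilon^4$.

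Applying Itô's formula to $(y-x)^2$ gives $\varepsilon^2\le\mathbb E(X_\tau-x)^2\le C\,\mathbb E\tau$. The state equation then gives $\mathbb ED_\tau^2\le C\varepsilon^2$. Since the $v_i$ are Lipschitz, expanding the exponentials yields
$$J_\varepsilon=\mathbb E\Big[\int_0^\tau\big(f-\langle qv\rangle\big)(X_t)\,dt+D_\tau+V(X_\tau)\Big]+O(\varepsilon^3).$$
Suppose that $V'\le1$ and that $V'$ is Lipschitz near $x$. Then
$$J_\varepsilon-V(x)\ge\mathbb E\int_0^\tau\mathcal H(X_t)\,dt+O(\varepsilon^3), \tag{4.1}$$
with equality when $D=0$.

*Step 2. Sufficiency.* Conditions (I)–(II) give Definition 3.5(ii). They also show that $V'$ is Lipschitz and that $KV=m$ a.e. Together with (III), this gives $\mathcal H\ge0$ a.e. Now (4.1) and $\mathbb E\tau\ge\varepsilon^2/C$ give Definition 3.5(i).

*Step 3. Necessity.* Definition 3.5(ii) gives $V'\le1$, so $KV\le m$. The deviation $D=0$ gives $\mathcal H\ge0$ at all Lebesgue points other than $b$. This proves (III) and shows that $KV=m$ a.e. on $(0,b)$.

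Since $m>0$ on $(a,b)$, it follows that $V'=1$ there. It also follows that $V'=1$ on every interval crossed by a jump of $\nu(x,\cdot)$, for a.e. $x$. The same is true for $\pi$, because $V(b)-b=\int(V(y)-y)\,\pi(dy)$. By (3.2), $V'$ cannot equal $1$ on a subinterval of $(0,a)$. This proves (II). ∎

We next change coordinates using the orthogonal polynomials of the weights $F_i$. Put
$$g=\langle(q-\beta)^2\rangle,\qquad \rho=\langle q(q-\beta)^2\rangle/g,\qquad p(q)=(q-\rho)(q-\beta)-g .$$
Then $1$, $\beta-q$ and $p$ are orthogonal. We have $\rho>2$, and $\rho\beta>g$ by the Cauchy–Schwarz inequality.

If $n=2$, then $p(q)=(q-q_1)(q-q_2)$, and we set $k=r=0$. If $n=3$, we set $k=\langle p^2\rangle/g$ and $r=\langle qp^2\rangle/\langle p^2\rangle$. The three-term recurrence then reads
$$(q-r)p(q)-k(q-\beta)=\textstyle\prod_i(q-q_i). \tag{4.2}$$

Define
$$U=\langle(\beta-q)v\rangle,\quad T=\langle pv\rangle,\quad M=gV-\rho U+T,\quad N=kU-rT.$$
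Then
$$v_i=V+\frac{\beta-q_i}{g}\,U+\frac{p(q_i)}{gk}\,T. \tag{4.3}$$
For $n=2$ we have $T=N=0$, and the last term in (4.3) is omitted. The equations in (3.1) become
$$\mathbf AV=\beta V-U-f+KV-m,\qquad \mathbf AU=KU-M,\qquad \mathbf AT=KT-N. \tag{4.4}$$

We call functions of the form (3.2) *$a$-fitted* if $V'(a)=1$ and $V''(a)=V'''(a)=0$.

**Corollary 4.2.** An equilibrium with $a<b$ has the following properties.

(a) Its costs are $a$-fitted and satisfy (I).

(b) On $[a,b]$ we have $V=x+c$ for a constant $c$, and $U=\beta(x+c)-x^2/2$. Almost everywhere on this interval,
$$KU=\Gamma:=M-x^2,\qquad x^2T''=KT-N. \tag{4.5}$$

(c) Either the boundary is confining, $b=\beta$ and $T'(\beta)=0$, or it is an impulse boundary with $U(b)=\int U\,d\pi$ and $T(b)=\int T\,d\pi$. In the second case $\beta<b\le2\beta-a$.

Conversely, suppose that a strategy has a controlled process and that its jumps land in $[a,b]$. Suppose that (a)–(c) hold for some $V,U,T$ with Lipschitz derivatives on $(0,b)$. Then the strategy is an equilibrium.

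*Proof.* In equilibrium $KV=m$, so $\mathbf AV=\beta V-U-f$ on $(0,b)$. Hence $V\in C^3(0,b)$, and (II) gives (a) and (b).

At a confining boundary $U'(b)=T'(b)=0$, and $U'(b)=\beta-b$. At an impulse boundary $U$ and $T$ equal their $\pi$-averages. The bounds on $b$ hold because $U$ is a concave parabola with vertex at $\beta$ and $\pi$ is carried by $[a,b)$.

For the converse, extend $V$ with slope one and $U,T$ as constants beyond $b$. Then (4.3) solves (3.1). The function in (III) vanishes at $b$ and has derivative $x-\beta\ge0$, so Theorem 4.1 applies. ∎

## 5 Case studies with two and three discount rates

### 5.1 The waiting region

Put
$$P(z)=\prod_i(\gamma_i-z),\qquad H=\Big\langle\frac1{q-2}\Big\rangle,\qquad G(x)=P(1)x-P(2)Hx^2,\qquad a^*=\frac{P(1)}{P(2)H}.$$
Thus $G>0$ on $(0,a^*)$ and $G<0$ on $(a^*,\infty)$. For $a$-fitted functions, let $V_a$ denote $V$ extended with slope one beyond $a$.

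**Lemma 5.1.** If $n=2$, then $a$-fitted functions exist only for $a=a^*$. If $n=3$, they exist for every $a$. In both cases they are unique, they satisfy (I) if and only if $a\le a^*$, and $c=V_a(a)-a$ satisfies
$$P(0)c=\tfrac12P(2)Ha^2-P(1)a. \tag{5.1}$$
If $n=3$ and $a<a'\le a^*$, then $V_{a'}(x)<V_a(x)$ for all $x>0$.

*Proof.* Write $\partial=x\,d/dx$. By (3.2), $P(\partial)V=P(2)Hx^2/2$, and evaluating this at $a$ gives (5.1). The function $w=x(1-V')$ satisfies $P(\partial)w=G$.

Fitting means $w=\partial w=\partial^2w=0$ at $a$. The first $n$ of these conditions form a Vandermonde system for the $C_i$. For $n=2$ the third condition is equivalent to $G(a)=0$.

Solving backwards from $a$ gives
$$w=I_1\cdots I_nG,\qquad I_i\varphi(x)=\int_x^a(x/y)^{\gamma_i}\varphi(y)\,\frac{dy}y .$$
So $w\ge0$ on $(0,a)$ if and only if $a\le a^*$, and $w(x)$ is strictly increasing in $a\in[x,a^*]$. The ordering follows by integrating from $V_a(0)=0$. ∎

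Formula (3.2) gives $av_i''(a)=(\gamma_i-1)v_i'(a)-a/(\gamma_i+1)$. Averaging,
$$j\,(b^*-a)=aV''(a)+\big\langle(\gamma-1)(1-v'(a))\big\rangle. \tag{5.2}$$

The next result identifies the regime of interest. For two equally weighted rates with a small or a large gap, it is in [1, Section 5.1].

**Proposition 5.2.** An equilibrium with $a=b$ exists if and only if $b^*\ge\beta$. It is then reflection at $b^*$.

*Proof.* By (II) the boundary is confining, so $v_i'(b)=1$. Condition (I) gives $V''(b-)\ge0$, while (III) and $\mathcal H(b-)=0$ give $V''(b-)\le0$. Hence $b=b^*$ by (5.2). The function in (III) then vanishes at $b$ and has derivative $x-\beta$. So (III) holds exactly when $b^*\ge\beta$.

It remains to check (I) in that case. On $(0,b)$,
$$V''(x)=H+\Big\langle\frac{\gamma-1}{b}\Big(1-\frac b{q-2}\Big)\Big(\frac xb\Big)^{\gamma-2}\Big\rangle .$$
By Descartes' rule of signs this expression has at most two positive zeros, counted with multiplicity. It is positive at $0$ and vanishes at $b$, and $b^2V'''(b-)=\beta-b\le0$. So it is positive on $(0,b)$, which gives (I). ∎

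For later use, define
$$\Psi(x)=\tfrac12P(-1)P(2)Hx^2-P(0)P(1)(x+c), \tag{5.3}$$
with $c$ given by (5.1). Note that $\prod_iq_i=P(0)P(1)$ and $\prod_i(q_i-2)=P(-1)P(2)$.

### 5.2 Case study with two rates: Equilibria with a common cost

**Theorem 5.3.** Let $n=2$ and $b^*<\beta$. Then $a^*<\beta$, and the function $\Psi$ with $a=a^*$ is positive on $[a^*,\infty)$. A strategy that has a controlled process is an equilibrium if and only if the following conditions hold.

(i) $a=a^*<b$, and $\pi$ and almost every $\nu(x,\cdot)$ are carried by $[a^*,b]$.

(ii) For a.e. $x\in(a^*,b)$,
$$u(x)(\beta-x)+\int(x-y)\Big(\beta-\frac{x+y}2\Big)\nu(x,dy)=\Psi(x).$$

(iii) Either the boundary is confining and $b=\beta$, or it is an impulse boundary and $\int(b-y)\big(\beta-\frac{b+y}2\big)\pi(dy)=0$.

All these equilibria have the cost $V_{a^*}$.

*Proof.* Fitted functions have $U'(a)=\beta-a$. So (5.2) and (4.3) give
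$$j(b^*-a^*)=\frac{\beta-a^*}{\gamma_1+\gamma_2-1}.$$
Since $\gamma_1+\gamma_2-1>\gamma_2+1>1/j$, it follows that $a^*<\beta$ if and only if $b^*<\beta$.

Next, $\rho\beta-g=q_1q_2$ and $\rho-2=H(q_1-2)(q_2-2)$. Hence $\Gamma=gV-\rho U-x^2$ equals $\Psi$. By (5.1),
$$\Psi(a^*)=P(1)a^*>0,\qquad \Psi'(a^*)=P(1)\big(P(-1)-P(0)\big)>0 .$$
As $\Psi$ is convex, it is positive on $[a^*,\infty)$. The remaining claims follow from Proposition 5.2, Corollary 4.2 and Lemma 5.1. ∎

**Remark 5.4.** Every $\Sigma(a^*,s,\Psi)$ is an equilibrium, and $s=\beta$ recovers the equilibrium of [1].

For equilibria without any explosion, fix $s\in(a^*,\beta)$ and a Borel map $y:(s,\beta)\to[a^*,(a^*+s)/2]$. Use the rate $\Psi(x)/(\beta-x)$ on $(a^*,s]$. On $(s,\beta)$, jump to $y(x)$ with intensity $\Psi(x)/(U(x)-U(y(x)))$. Reflect at $\beta$. The rate and the intensity are bounded, so the process is obtained by interlacing jumps with a reflected diffusion. Theorem 5.3 applies for every choice of the map $y$.

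### 5.3 Case study with three rates: A continuum of ranked equilibria

Let $n=3$ and write $P(z)=e_3-e_2z+e_1z^2-z^3$. Define positive constants $\kappa$, $\lambda$ and $a^\dagger$ by
$$\kappa=e_2-e_1+1,\qquad\lambda=e_1P(2)H+\rho-2,\qquad\lambda a^\dagger=(e_1-1)P(1)+\rho\beta-g .$$

Evaluating (4.2) at $0$ gives $r(\rho\beta-g)-k\beta=\prod_iq_i$. Cramer's rule, applied to (4.4) for the particular solution in (3.2), gives $(\rho-2)(r-2)-k=H\prod_i(q_i-2)$. Therefore, whenever $V$ and $U$ are as in Corollary 4.2(b),
$$M'=g-\rho U'+T',\qquad N'=kU'-rT',\qquad N=\Psi-r\Gamma+(\rho-2)x^2. \tag{5.4}$$

We also use the notation
$$Q(\theta)=\theta^2+(r-\rho)\theta-k,\qquad R(x,\theta)=(\beta-x)Q(\theta)+g\theta,\qquad Y_\theta=\theta M-N .$$
By (5.4),
$$Y_\theta'=(r+\theta)(T-\theta U)'+R(\cdot,\theta). \tag{5.5}$$
Let $\bar\theta$ be the positive zero of $Q$. The function $R(\cdot,\theta)$ is non-decreasing for $\theta\in[0,\bar\theta]$, and strictly increasing for $\theta\in[0,\bar\theta)$.

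#### 5.3.1 The data at the lower threshold

**Lemma 5.5.** For $a$-fitted functions, the values of $M$, $T'$ and $N$ at $a$ are
$$M_0(a)=a^2+G(a),\qquad S_0(a)=\lambda(a^\dagger-a),\qquad N_0(a)=\lambda a^2-(\kappa+r)G(a),$$
and $\Gamma'(a)=e_1G(a)/a-P(1)$. For $x\in(0,a^*]$,
$$M_0'\le g-\rho(\beta-x)+S_0,\qquad N_0'\ge k(\beta-x)-rS_0. \tag{5.6}$$
Moreover, $a^\dagger<\beta$ if and only if $b^*<\beta$.

*Proof.* On $(0,a)$ we have $M=-\mathbf AU$ and $U=\beta V-f-\mathbf AV$. Hence $M(a)=a^2+a^4V''''(a-)$. The equation $P(\partial)w=G$ at $a$ shows that the last term is $G(a)$.

Each function (3.2) satisfies
$$(e_1q_i+e_3+\kappa)\frac{\mathbf Av_i}{x}=(q_i+e_2-1)(\mathbf Av_i)'+P(1)v_i'+(e_1-2)x. \tag{5.7}$$
For the particular solution this is a direct substitution. For the term $x^{\gamma_i}$ it is the case $z=\gamma_i$ of the polynomial identity
$$(e_1\hat q+e_3+\kappa)(z-1)-(\hat q+e_2-1)\hat q-P(1)=(z-2)P(z),\qquad \hat q=z(z-1).$$

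Average (5.7) at $a$, where $\mathbf AV=(\mathbf AV)'=0$. This gives
$$e_1M(a)/a-M'(a)=P(1)+(e_1-2)a. \tag{5.8}$$
The formula for $\Gamma'(a)$ follows, and (5.4) then gives the formula for $T'(a)$. By (5.1) and (5.3), $\Psi(a)=e_1P(2)Ha^2-\kappa G(a)$, so (5.4) also gives $N(a)$.

We have $\Gamma'(a)-G'(a)=(e_1-2)G(a)/a$ and $P(0)\,dc/da=-G(a)/a$. Using these in (5.4), the two inequalities in (5.6) hold with margins
$$(e_1-2)G(x)/x\qquad\text{and}\qquad\big(P(1)+r(e_1-2)\big)G(x)/x .$$

Finally, (5.2) and (4.3) with $a=\beta$ give $j(b^*-\beta)=-S_0(\beta)\langle\gamma p\rangle/(gk)$. The quotient $\langle\gamma p\rangle/(gk)$ is the second divided difference of the strictly concave function $q\mapsto\gamma$, so it is negative. Thus $S_0(\beta)$ has the sign of $b^*-\beta$. ∎

The next lemma is the source of the concavity of $T$ as a function of $U$.

**Lemma 5.6.** Consider $a$-fitted functions with $a<\beta$ and $a\le a^\dagger$, and put $\theta_a=S_0(a)/(\beta-a)$. One of the following holds.

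(A) $\theta_a<\bar\theta$ and $Y_{\theta_a}(a)<0$.

(B) With $\theta_0=\min\{\theta_a,\bar\theta\}$, we have $Y_{\theta_0}(a)\ge0$ and $R(a,\theta_0)>0$.

If $\theta_a=0$, then (A) holds.

*Proof.* Put $\ell(q)=p(q)-\theta(\beta-q)$. By (4.2),
$$(q_i-r-\theta)\,\ell(q_i)=Q(\theta)(\beta-q_i)+g\theta .$$
Multiply (5.7) by $\ell(q_i)$, average at $a$ and use (5.8). Since $\langle\ell\,\mathbf Av\rangle=Y_\theta$ on $(0,a)$, we obtain
$$\begin{aligned}\big[e_1(r+\theta)+e_3+\kappa\big]\frac{Y_\theta(a)}a={}&(r+\theta+e_2-1)\,Y_\theta'(a)+P(1)\,(T-\theta U)'(a)\\&+\big[P(1)+(e_1-2)a\big]\,Q(\theta).\end{aligned}$$

If $\theta_a\ge\bar\theta$, take $\theta=\bar\theta$. Then $R(a,\theta)=g\bar\theta>0$, and by (5.5) the right-hand side is positive. So (B) holds.

If $\theta_a<\bar\theta$, take $\theta=\theta_a$. Then $(T-\theta U)'(a)=0$, $Y_\theta'(a)=R(a,\theta)$ and $Q(\theta)<0$. So $Y_\theta(a)\ge0$ forces $R(a,\theta)>0$. This is impossible for $\theta=0$. ∎

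#### 5.3.2 Construction of candidate equilibria

Assume $b^*<\beta$ and put $\bar a=\min\{a^*,a^\dagger\}<\beta$. Fix $a\in(0,\bar a]$, $s\in[a,\beta]$ and $b=2\beta-s$. Continue the $a$-fitted $V$ and $U$ to $[a,b]$ as in Corollary 4.2(b). Continue $T$ in a $C^1$ manner by solving
$$x^2T''=\tilde\vartheta\,\Gamma^+-N,\qquad\tilde\vartheta=\min\{\vartheta^+,\bar\theta\}, \tag{5.9}$$
where, for $x<b$,
$$\vartheta(x)=\begin{cases}T'(x)/U'(x),&x\le s,\\[2pt] \dfrac{T(x)-T(s)}{U(x)-U(s)},&x>s.\end{cases}$$

Here $\vartheta(x)$ is the mean of $T'$ over $[x\wedge s,x]$ divided by $\beta-\frac12(x+x\wedge s)$. So the right-hand side of (5.9) is a locally Lipschitz functional of $(T,T')$ restricted to $[a,x]$, and it has linear growth.

Picard iteration and Gronwall's inequality give a unique solution, which depends continuously on $(a,s)$. Its second derivative is bounded up to $b$, locally uniformly in $(a,s)$. Hence
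$$\Phi(a,s)=\int_0^1T'\big(s+z(b-s)\big)\,dz$$
is continuous. The equation $\Phi=0$ says $T(b)=T(s)$ if $s<\beta$, and $T'(\beta)=0$ if $s=\beta$.

**Proposition 5.7.** Let $n=3$ and $b^*<\beta$.

(i) For every $s$ we have $\Phi(\bar a,s)<0$. For all sufficiently small $a$ and every $s$ we have $\Phi(a,s)>0$.

(ii) If $\Phi(a,s)=0$, then $\Gamma>0$ on $[a,b]$, $0<\vartheta<\bar\theta$ on $[a,b)$, and $\vartheta'<0$ on $(a,b)\setminus\{s\}$. In this case $\Sigma(a,s,\Gamma)$ is an equilibrium.

*Proof.* We use Lemma A.1 and its notation $\eta$ and $C$.

*Step 1. If $\Gamma$ has a zero in $[a,b]$, then $\Phi<0$.* By (5.4) and (5.9),
$$x^2\Gamma''=r\Gamma+\tilde\vartheta\Gamma^+-\Psi .$$
Let $x_1$ be the first zero. Then $\Gamma'(x_1)\le0$. (If $x_1=a$, then $a=a^*$ and $\Gamma'(a)=-P(1)$.) We claim that $\Psi>0$ on $[x_1,\infty)$.

With $\xi=a/a^*$ we have
$$\frac{\Psi(a)}{P(1)a}=(e_2+1)\xi-\kappa,\qquad \frac{\Psi'(a)}{P(1)}=P(-1)\xi-P(0),\qquad\frac{\Gamma'(a)}{P(1)}=e_1-1-e_1\xi .$$
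We also have
$$\frac{P(0)}{P(-1)}<\frac{\kappa}{e_2+1}<1-\frac1{e_1}.$$
The first inequality is equivalent to $(e_2+1)^2>e_1e_3+e_1^2$, which follows from $e_2^2\ge3e_1e_3$ and $e_3>e_1$. The second is equivalent to $e_1^2>e_2+1$.

If $\Psi(a)>0$, it follows that $\Psi'(a)>0$, and the claim holds by convexity. If $\Psi(a)\le0$, then $\Gamma'(a)>0$. In that case $\Psi(x_1)\le0$ would give $\Psi\le0$ on $[a,x_1]$. Then $\Gamma$ would be convex there, contradicting $\Gamma'(x_1)\le0$. So $\Psi(x_1)>0\ge\Psi(a)$, and the claim again holds by convexity.

Consequently $\Gamma$ is concave and non-increasing on $[x_1,b]$, so the mean of $\Gamma'$ over $[s,b]$ is non-positive. By (5.4) this mean equals $\Phi+g-2\beta$. Lemma A.2 gives $g>2\beta$, hence $\Phi<0$.

*Step 2. A criterion for $\Phi>0$.* Let $x_0\in[a,b)$, $\theta\in[0,\bar\theta]$ and $\varphi=T-\theta U$. Suppose that
$$\varphi'(x_0)\ge0,\quad\varphi(x_0)\ge\varphi(x_0\wedge s),\quad Y_\theta(x_0)\ge0,\quad R(\cdot,\theta)>0\text{ on }(x_0,b).$$
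For $x>x_0$ we have $\tilde\vartheta-\theta\ge-C\eta$. So (5.9) and (5.5) give
$$x^2\varphi''\ge Y_\theta+(\tilde\vartheta-\theta)\Gamma^+\ge\int_{x_0}^xR(y,\theta)\,dy-C\eta .$$
Thus $\varphi'>0$ on $(x_0,b]$. Since $U'$ has mean zero over $[s,b]$, we get $\Phi>0$.

*Step 3. A criterion for $\Phi<0$.* Let $x_0\in[a,b)$ and $y_0=x_0\wedge s$. Suppose that
$$T'(x_0)\le0,\qquad T(x_0)\le T(y_0),\qquad N(y_0)>0.$$
Take $\varphi=-T$. On $[x_0,b]$ we have $U\ge U(y_0)$, so $N\ge N(y_0)-C\eta$. Also $\tilde\vartheta\le C\eta$. Thus $x^2\varphi''\ge N(y_0)-C\eta$, so $T'<0$ on $(x_0,b]$ and $\Phi<0$.

*Step 4. Proof of (i).* If $\bar a=a^*$, Step 1 applies. If $\bar a=a^\dagger$, Lemma 5.6 gives $N(\bar a)>0$, and Step 3 applies at $x_0=\bar a$. For small $a$ we have $N_0(a)<0$, so alternative (A) fails. Then (B) holds and Step 2 applies at $x_0=a$.

*Step 5. Proof of (ii) up to $s$.* Let $\Phi=0$. Step 1 gives $\Gamma>0$, and hence $M>0$. Step 2 excludes (B), so (A) holds.

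Put $Z=\vartheta M-N$. As long as $\vartheta\in[0,\bar\theta]$ and $x\le s$, we have
$$x^2U'\vartheta'=Z,\qquad Z'=R(x,\vartheta)+M\vartheta' .$$
Suppose that $Z$ or $\vartheta$ vanishes somewhere in $[a,s]\cap[a,\beta)$, and let $x_0$ be the first such point. If $Z(x_0)=0$, then $R(x_0,\vartheta(x_0))=Z'(x_0)\ge0$, and Step 2 with $\theta=\vartheta(x_0)$ gives $\Phi>0$. Otherwise $\vartheta(x_0)=0$ and $N(x_0)>0$, and Step 3 gives $\Phi<0$. So $Z<0$, $\vartheta>0$ and $\vartheta$ is decreasing on this interval.

*Step 6. Proof of (ii) beyond $s$.* Let $s<\beta$ and $\omega=U-U(s)$. As long as $\vartheta\in[0,\bar\theta]$, we have
$$(\omega^2\vartheta')'=\omega Z/x^2,\qquad(\omega^2\vartheta')(s+)=0.$$
So $\vartheta'<0$ immediately to the right of $s$. Suppose that $\vartheta'$ or $\vartheta$ vanishes in $(s,b)$, and let $x_0$ be the first such point.

If $\vartheta'(x_0)=0$, then $Z(x_0)\ge0$. Take $\theta=\vartheta(x_0)$ and $\varphi=T-\theta U$. Then $\varphi(x_0)=\varphi(s)$, $\varphi'(x_0)=0$ and $Y_\theta(s)<Z(s)<0\le Y_\theta(x_0)$. By (5.5), $\int_s^{x_0}R(y,\theta)\,dy>0$, so $R(x_0,\theta)>0$. Step 2 gives $\Phi>0$.

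Otherwise $T(x_0)=T(s)$ and $T'(x_0)<0$. Since $N(s)>\vartheta(s)M(s)>0$, Step 3 gives $\Phi<0$.

This proves the stated inequalities, so the truncations in (5.9) are inactive. The strategy $\Sigma(a,s,\Gamma)$ has $KU=\Gamma$ and $KT=\vartheta\Gamma$. It is an equilibrium by Lemmas 3.3 and 5.1 and Corollary 4.2. ∎

#### 5.3.3 The worst and the best equilibrium

We can now state the main result.

**Theorem 5.8.** Let $n=3$ and $b^*<\beta$. There are numbers $0<a_-<a_+<\bar a$ and positive Lipschitz functions $\Gamma_\pm$ such that the following statements hold among admissible randomised threshold strategies.

(i) The lower thresholds of the equilibria form exactly the interval $[a_-,a_+]$. An equilibrium with lower threshold $a$ has cost $V_a$, and
$$V_{a_+}(x)<V_a(x)<V_{a_-}(x)\qquad\text{for all }x>0\text{ and }a\in(a_-,a_+).$$

(ii) The only equilibrium with $a=a_-$ is the exploding-rate strategy $\Sigma_-=\Sigma(a_-,\beta,\Gamma_-)$. It is also the only equilibrium with $\nu=0$ and a confining boundary.

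(iii) The only equilibrium with $a=a_+$ is the randomised $(s,S)$ policy $\Sigma_+=\Sigma(a_+,a_+,\Gamma_+)$.

*Proof.* By Proposition 5.7, the functions $a\mapsto\Phi(a,\beta)$ and $a\mapsto\Phi(a,a)$ have zeros $a_-$ and $a_+$ in $(0,\bar a)$. These give equilibria $\Sigma_\pm$, whose functions we mark with the subscript $\pm$.

Let $\Sigma$ be any equilibrium, with functions $T,M,N$. By Proposition 5.2, Corollary 4.2 and Lemma 5.1,
$$a<\beta\le b\le2\beta-a,\qquad a\le a^*,\qquad\text{and}\quad V=V_a .$$
Only differences and derivatives of $U$ enter below. We may therefore let $U$ denote the parabola $\beta x-x^2/2$ throughout.

*Step 1. A concave barrier.* On $(0,\beta)$ define
$$(\hat\vartheta,\hat M,\hat N)=\begin{cases}(S_0/U',\,M_0,\,N_0)&\text{on }(0,a_-],\\ (\vartheta_-,\,M_-,\,N_-)&\text{on }[a_-,\beta),\end{cases}$$
and let $\hat T'=\hat\vartheta U'$. The function $\hat\vartheta$ is continuous, bounded, positive and strictly decreasing. On $(0,a_-]$ this follows from $a_-<a^\dagger<\beta$, and on $[a_-,\beta)$ from Proposition 5.7.

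By (5.4) and (5.6),
$$\hat M'\le g-\rho U'+\hat T',\qquad\hat N'\ge kU'-r\hat T'\qquad\text{on }(0,\beta). \tag{5.10}$$
Extend $\hat T,\hat\vartheta,\hat M,\hat N$ to $(0,2\beta)$ by symmetry about $\beta$. Then $\hat T'$ is Lipschitz, and $\hat T=\Theta(U)$ for a strictly concave function $\Theta$ with $\Theta'(U(x))=\hat\vartheta(x)$.

Put
$$\zeta_1=\hat\vartheta\hat M-\hat N-x^2(\hat T''+\hat\vartheta).$$
On $(0,a_-)$, Lemma 5.5 gives $\zeta_1=(\hat\vartheta+\kappa+r)G>0$. On $(a_-,\beta)$, equation (5.9) gives $\zeta_1=0$. The function $\hat T''+\hat\vartheta=U'\hat\vartheta'$ is negative and symmetric about $\beta$, while $x^2$ is larger to the right of $\beta$. Hence $\zeta_1>0$ a.e. on $(\beta,2\beta)$.

*Step 2. If $a\le a_-$, then $\Sigma=\Sigma_-$.* Put $\Delta=T-\hat T$. Lemma 5.5 gives $\Delta'(a)=0$, $M(a)=\hat M(a)$ and $N(a)=\hat N(a)$. We claim that on $[a,b]$,
$$M-\hat M\ge\Delta-\Delta(a),\qquad \hat N-N\ge r\big(\Delta-\Delta(a)\big). \tag{5.11}$$
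For $x\le\beta$ this follows from (5.4) and (5.10). For $x>\beta$, put $x^*=2\beta-x\ge a$. Then (5.11) follows from its validity at $x^*$ and from
$$M(x)-M(x^*)=g(x-x^*)+\Delta(x)-\Delta(x^*),\qquad N(x^*)-N(x)=r\big(\Delta(x)-\Delta(x^*)\big).$$

Using both equations in (4.5), we obtain
$$x^2\Delta''=K\Delta+\hat\vartheta(M-\hat M)+(\hat N-N)+\zeta_1+\zeta_2,$$
where $\zeta_2=K\hat T-\hat\vartheta KU$, that is,
$$\zeta_2(x)=\int\Big[\Theta(U(x))-\Theta(U(y))-\Theta'(U(x))\big(U(x)-U(y)\big)\Big]\nu(x,dy).$$
By concavity $\zeta_2\ge0$. For $x<\beta$ it vanishes only if $\nu(x,\cdot)=0$. Lemma A.1 and (5.11) give $\Delta'\ge0$ and $x^2\Delta''\ge\zeta_1+\zeta_2$.

Suppose that $b$ is an impulse boundary. Then $b>\beta$ and $\Delta'>0$ on $(\beta,b)$, so $\Delta(b)>\int\Delta\,d\pi$. On the other hand $T(b)=\int T\,d\pi$, and Jensen's inequality gives
$$\hat T(b)=\Theta\Big(\int U\,d\pi\Big)\ge\int\hat T\,d\pi .$$
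This is a contradiction.

So the boundary is confining, $b=\beta$ and $\Delta'(\beta)=0$. Hence $\Delta'\equiv0$ and $\zeta_1=\zeta_2=0$ a.e. This forces $a=a_-$ and $\nu=0$. Then $M=M_-$, and (4.5) determines $u$.

*Step 3. Comparison at a larger threshold.* Fix a sign $\pm$ and suppose that $a\ge a_\pm$. On $[a_\pm,a]$ let $\varphi'=T_\pm'-S_0$, so that $\varphi'(a_\pm)=0$. By (5.4) and (5.6),
$$M_\pm-M_0\ge\varphi-\varphi(a_\pm),\qquad N_0-N_\pm\ge r\big(\varphi-\varphi(a_\pm)\big).$$
Since $N_0\le\lambda x^2$ on $(0,a^*]$,
$$x^2\varphi''=\vartheta_\pm\Gamma_\pm-N_\pm+\lambda x^2\ge\vartheta_\pm\Gamma_\pm+r\big(\varphi-\varphi(a_\pm)\big).$$
Lemma A.1 gives $\varphi'\ge0$, and $\varphi'(a)>0$ if $a>a_\pm$.

Now put $\Delta=T_\pm-T$ on the common part of the two mild action regions. We have shown that $\Delta'(a)\ge0$, with strict inequality if $a>a_\pm$. We also have $M_\pm(a)\ge M(a)$ and $N_\pm(a)\le N(a)$. By (5.4), both $M_\pm-M$ and $(N-N_\pm)/r$ are at least $\Delta-\Delta(a)$. Equations (4.5) and (5.9) give
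$$x^2\Delta''=K\Delta+\vartheta_\pm(M_\pm-M)+(N-N_\pm)+\zeta,\qquad\zeta=\vartheta_\pm KU-KT_\pm. \tag{5.12}$$

Suppose that $\Sigma$ has $\nu=0$, a confining boundary and $a>a_-$. With the sign $-$ we have $\zeta=0$. Lemma A.1 then gives $\Delta'(\beta)\ge\Delta'(a)>0$, contradicting $T'(\beta)=T_-'(\beta)=0$. Together with Step 2, this proves (ii).

*Step 4. If $a\ge a_+$, then $\Sigma=\Sigma_+$.* Here $[a,b]\subset[a_+,2\beta-a_+]$. Put $\omega=U-U(a_+)$, and extend $\vartheta_+$ to the right endpoint by its limit. Define
$$h_x(y)=T_+(y)-T_+(a_+)-\vartheta_+(x)\omega(y)=\big(\vartheta_+(y)-\vartheta_+(x)\big)\,\omega(y).$$
This function vanishes at $a_+$ and at $x$, and it is positive in between. For $x\in(a,b)$ we also have $h_x'(x)<0$. Therefore
$$\zeta(x)=-u(x)h_x'(x)+\int h_x(y)\,\nu(x,dy)\ge0,$$
with equality only if $u(x)=0$ and $\nu(x,\cdot)$ is carried by $\{a_+\}$. Lemma A.1 and (5.12) give $\Delta'\ge0$ and $x^2\Delta''\ge\zeta$.

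A confining boundary would give $\Delta'(\beta)=T_+'(\beta)=\vartheta_+'(\beta)\omega(\beta)<0$, which is impossible. So $b$ is an impulse boundary, and Corollary 4.2(c) gives
$$0\le\Delta(b)-\int\Delta\,d\pi=T_+(b)-\int T_+\,d\pi=-\int h_b\,d\pi\le0 .$$
Hence $\pi=\delta_{a_+}$, which forces $a=a_+$ and $b=2\beta-a_+$. It also follows that $\Delta$ is constant and $\zeta=0$ a.e. Then $M=M_+$, and (4.5) determines the jump intensity. This proves (iii).

*Step 5. The intermediate thresholds.* Steps 2 and 4 show that every equilibrium has $a\in[a_-,a_+]$. They apply to any choice of the zeros $a_\pm$, so these zeros are unique. Since $\Sigma_+\ne\Sigma_-$, Step 2 gives $a_-<a_+$.

For $a\in(a_-,a_+)$, uniqueness of the zeros and Proposition 5.7(i) give $\Phi(a,\beta)<0<\Phi(a,a)$. So $\Phi(a,s)=0$ for some $s\in(a,\beta)$, and this yields an equilibrium with lower threshold $a$. The ordering of the costs is Lemma 5.1. ∎

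**Example 5.9.** Take $\sigma^2=2$, the rates $(6,20,72)$ and equal weights. Then $\gamma=(3,5,9)$ and $b^*=840/31<98/3=\beta$. Also $g\approx806.2$, $\rho\approx49.15$ and $\bar a=a^\dagger\approx21.40$.

Since $T_-'\ge0$ and $\Gamma_-(22)>0$, equation (5.4) gives
$$M_-(\beta)>22^2+g(\beta-22)-\tfrac12\rho(\beta-22)^2>6000>2\beta^2 .$$
By Lemma 3.3, $\beta$ is inaccessible under $\Sigma_-$. So $\Sigma_-$ is a mild threshold strategy in the sense of [1], and it keeps the inventory below $\beta\approx32.7$. The best equilibrium allows the inventory to rise above $43.9$, and it is strictly cheaper from every state.

Finally, randomisation adds no equilibria when reflection succeeds.

**Proposition 5.10.** If $n\in\{2,3\}$ and $b^*\ge\beta$, then reflection at $b^*$ is the only equilibrium among admissible randomised threshold strategies.

*Proof.* By Proposition 5.2 it suffices to exclude equilibria with $a<b$. Such an equilibrium has $a<\beta$ and $a\le a^*$. For $n=2$ this contradicts $a=a^*\ge\beta$, which follows from the proof of Theorem 5.3.

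For $n=3$ we have $a^\dagger\ge\beta$, so $\theta_a\ge\lambda$ and $Y_{\theta_a}(a)\ge\lambda M_0(a)-N_0(a)\ge0$. Thus alternative (B) of Lemma 5.6 holds. The function $\varphi=T-\theta_0U$ satisfies $\varphi'(a)\ge0$ and $x^2\varphi''=K\varphi+Y_{\theta_0}$. By (5.5) and Lemma A.1, $\varphi'>0$ on $(a,b]$. This contradicts both boundary conditions in Corollary 4.2(c). ∎

## A Appendix

**Lemma A.1.** Let $x_0>0$ and let $\varphi$ have a locally Lipschitz derivative on $[x_0,x_1)$, with $\varphi'(x_0)\ge0$. Put $\eta(x)=\max_{[x_0,x]}(\varphi')^-$. Suppose that $x^2\varphi''\ge\zeta-C\eta$ a.e., where $\zeta\ge0$ and $C\geq0$ is locally bounded on $[x_0,x_1)$. Then $\varphi'\ge0$ and $x^2\varphi''\ge\zeta$ a.e.

*Proof.* Integration gives $\eta(x)\le\int_{x_0}^xC(y)\eta(y)y^{-2}\,dy$. By Gronwall's inequality, $\eta\equiv0$. ∎

When applying the lemma we use $\varphi(x)-\varphi(x_0)\ge-(x-x_0)\eta(x)$. We also use $K\varphi\ge-m\eta$, which holds when all jumps land in $[x_0,x_1)$.

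**Lemma A.2.** If $b^*<\beta$, then $g>2\beta$.

*Proof.* Write $\beta=\gamma_0(\gamma_0-1)$ with $\gamma_0>2$, and put $d_i=\beta-q_i$. Then
$$\frac1{\gamma_i+1}=\frac1{\gamma_0+1}+d_iw_i,\qquad w_i=\frac1{(\gamma_i+1)(\gamma_0+1)(\gamma_i+\gamma_0-1)}\le\frac1{3(\gamma_0+1)^2}.$$
Since $\langle d\rangle=0$ and $d(d+2)\le(d+1)^2$,
$$0<j(\beta-b^*)=\Big\langle\frac{d+2}{\gamma+1}\Big\rangle-1\le-\frac{\gamma_0-1}{\gamma_0+1}+\frac{g+1}{3(\gamma_0+1)^2}.$$
Hence $g>3\gamma_0^2-4>2\beta$. ∎

**Proof of Lemma 3.3.**

*Step 1. The case $s=\beta$.* In the coordinate $\xi=\log(\beta/X)/\sqrt2$, the state equation reads
$$d\xi=-dW+\Big(\frac{d-1}{2\xi}+\chi(\xi)\Big)dt,\qquad d=1+\frac{\Gamma(\beta)}{\beta^2}>1 .$$
The function $\chi$ is bounded, because $\Gamma$ is Lipschitz. A Bessel process of dimension $d>1$ solves this equation with $\chi=0$ from every point of $[0,\infty)$, and $\int_0^t\xi_z^{-1}dz$ is finite. It hits $0$ if and only if $d<2$; see [15, Chapter XI, §1]. Girsanov's theorem adds the drift $\chi$ and preserves these properties.

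*Step 2. The case $s<\beta$.* Write $\nu(x,\cdot)=\Lambda(x)\delta_s$. We may assume $x<b$, since from $x\ge b$ we start at $s$. Let $X^0$ solve
$$dX^0=\sqrt2X^0\,dW-u(X^0)\,dt .$$
The drift of $\log X^0$ is bounded, and $X_t^0\to0$. Using an independent Poisson random measure, mark times at the rate $\Lambda(X^0_t)$. Also mark all visits to $b$.

A Brownian excursion begins like a three-dimensional Bessel process [15, Chapter XII, §4], whose reciprocal is integrable near time zero. By Girsanov's theorem, $\Lambda(X^0)$ is therefore integrable near the start of every excursion above $s$. So each marked excursion has a first mark $\sigma_l$ strictly after its start.

Let $\sigma_l'$ be the end of that excursion. Delete the intervals $(\sigma_l,\sigma_l']$, and let $I$ be the predictable indicator of the remaining times. Dominated convergence for stochastic integrals gives
$$\int_0^t(1-I)\,dX^0=\sum_l\big(X^0_{\sigma_l'\wedge t}-X^0_{\sigma_l\wedge t}\big).$$
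Every completed term equals $s-X^0_{\sigma_l}<0$, so the series converges absolutely.

Now change time by the right-continuous inverse of $\int_0^tI\,dz$, which tends to infinity because $X^0\to0$. By Lévy's theorem, $\int I\,dW$ becomes a Brownian motion. The deleted intervals become jumps to $s$. First marks below $b$ have compensator $I_t\Lambda(X_t^0)\,dt$, so these jumps have intensity $\Lambda(X_t)$, and a jump occurs whenever $b$ is reached. The time-changed process is the required controlled process. ∎
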